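\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ht}{\mathbf{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Ph}{{\bm{\Phi}}}
\newcommand{\bPh}{{\bar{\bm{\Phi}}}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\eps}{\epsilon_0}
\newcommand{\OM}{\mathcal{O}(M)}
\newcommand{\T}{\intercal}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{rmq}{Remark}

\begin{document}

\title{An Elementary Proof that Joint-Diagonalization Asymptotically
Matches Transform-Learning NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
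\maketitle

\begin{abstract}
Zhang, Soubies and F\'evotte proved that the gap between
transform-learning nonnegative matrix factorization (TL-NMF) and
joint-diagonalization followed by NMF (JD+NMF) vanishes as the number
$S$ of realizations grows, with an explicit $O(1/S)$ bound for Gaussian
data. We give a short, self-contained proof of this result and of the
statements that support it. The original proof imports sharp estimates
on the singular values of Gaussian matrices. Ours replaces them with a
chi-squared tail bound and the ratio of the volumes of two balls. It
yields the same explicit bound with a higher probability, and shows that
the hypothesis of the general convergence theorem always holds.
\end{abstract}

\begin{IEEEkeywords}
Nonnegative matrix factorization, transform learning,
joint-diagonalization, Itakura-Saito divergence, sample covariance.
\end{IEEEkeywords}

\section{Introduction}

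\IEEEPARstart{C}{onsider} a random matrix $\Y\in\R^{M\times N}$ with
centered columns $\y_n$ whose covariances $\Sg_n=\E(\y_n\y_n^\T)$ obey
\begin{equation}\label{eq:model}
 \bPh\Sg_n\bPh^\T=\mathrm{Diag}(\bar\W\bar{\mathbf h}_n),
 \qquad n=1,\dots,N .
\end{equation}
Here $\bPh$ is orthogonal, and $\bar\W\in\R_+^{M\times\bar K}$ and
$\bar\Ht\in\R_+^{\bar K\times N}$ have an entrywise positive product.
If, in addition, the entries of $\bPh\Y$ are independent and Gaussian,
one speaks of the Gaussian composite model (GCM)~\cite{FBD}.

Transform-learning NMF (TL-NMF)~\cite{FWF,ZSF20} fits the transform and
the two factors simultaneously to independent copies
$\Y^{(1)},\dots,\Y^{(S)}$ of $\Y$. Zhang, Soubies and
F\'evotte~\cite{ZSF} compared it with a sequential method, JD+NMF, which
selects the transform by the joint-diagonalization (JD) criterion
of~\cite{PC} and only then computes the factors. Their main result is
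that the gap between the two methods, measured in Itakura-Saito (IS)
divergence, tends to zero as $S$ grows, and does so at an explicit rate
$O(1/S)$ under the GCM~\cite[Proposition~2, Theorems~3 and~4]{ZSF}.

The proof in~\cite{ZSF} is the only one we know. Its explicit constant
comes from a two-sided bound on the singular values of a Gaussian
matrix~\cite[Corollary~5.35]{Ver},~\cite{DS}, which rests in turn on the
Slepian--Gordon comparison inequalities and on Gaussian concentration of
measure.

\paragraph*{Contributions and Outline}
We prove Theorems~1--4 and Proposition~2 of~\cite{ZSF} from the
definitions, with one auxiliary lemma. The probabilistic tools are the
law of large numbers, Markov's inequality and Fubini's theorem.

The main observation is that sharp singular value bounds are unnecessary.
The analysis in~\cite{ZSF} confines the relative error of each sample
covariance to an interval $[-h,h]$, but the larger interval $[-h,1.4h]$
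gives the same bound on the IS divergence. For this larger interval, it
suffices to test the sample covariance in a single random direction
(Lemma~\ref{lem:test}).

Random test vectors are a known device. They were used by
Dixon~\cite{Dix} to estimate extreme eigenvalues, and by Sankar,
Spielman and Teng~\cite{SST} to bound the inverse of a Gaussian matrix.
Closest to our lemma is the argument of
Zhivotovskiy~\cite[Proposition~2]{Zhi}, who bounds sample covariances
using uniform measures on nested balls and an entropy inequality; see
also~\cite{Mou}. That result covers sub-Gaussian data, but its constant
is too large for the present purpose.

Section~\ref{sec:prelim} defines the two problems and
Section~\ref{sec:results} states the results, with theorems numbered as
in~\cite{ZSF}. Section~\ref{sec:conc} compares the proofs. Ours are given
in full in the appendices.

\paragraph*{Notations}
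The orthogonal group is $\OM$. The $n$-th column of a matrix
$\mathbf A$ is $\mathbf a_n$, and its entrywise square is
$|\mathbf A|^{\circ2}$. The symbol $\|\cdot\|$ is the Euclidean norm of a
vector or the operator norm of a matrix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Scalar Inequalities}

Fix $\eps>0$ and put
$\Sg_{n,S}=\frac1S\sum_{s}\y_n^{(s)}\y_n^{(s)\T}$. The empirical and
expected spectrograms are
$\V_S(\Ph)=\frac1S\sum_s|\Ph\Y^{(s)}|^{\circ2}$ and
$\V(\Ph)=\E|\Ph\Y|^{\circ2}$. If $\bm\phi^\T$ is the $m$-th row of $\Ph$,
then
\begin{equation}\label{eq:quad}
 [\V_S(\Ph)]_{mn}=\bm\phi^\T\Sg_{n,S}\bm\phi,\quad
 [\V(\Ph)]_{mn}=\bm\phi^\T\Sg_n\bm\phi .
\end{equation}
With $f(x)=x-1-\log x$, the regularized IS divergence between
nonnegative matrices is
\[
 D(\mathbf A\,|\,\mathbf B)=\sum_{m,n}
 f\left(\frac{[\mathbf A]_{mn}+\eps}{[\mathbf B]_{mn}+\eps}\right).
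\]

We need two facts about $f$. First, $1-1/x\le\log x\le x-1$ gives
\begin{equation}\label{eq:crude}
 0\le f(a/b)\le\frac{(a-b)^2}{ab},\qquad a,b>0 .
\end{equation}
Second, integrating $f'(1+r)=r/(1+r)$ gives, for $r>-1$,
\begin{equation}\label{eq:kappa}
 f(1+r)=r^2\kappa(r),\qquad
 \kappa(r)=\int_0^1\frac{\tau\,d\tau}{1+r\tau}.
\end{equation}
The function $\kappa$ is decreasing, $\kappa(0)=\frac12$, and
$\kappa(-h)\le\frac1{2(1-h)}$ for $0<h<1$.

\subsection{The TL-NMF and JD+NMF Problems}

Let $F_K$ be the set of pairs
$(\W,\Ht)\in\R_+^{M\times K}\times\R_+^{K\times N}$ such that each column
of $\W$ sums to one. On the closed set $\OM\times F_K$, define the
continuous functions
\begin{align*}
 L_S(\Ph)&=MN+\textstyle\sum_{m,n}\log([\V_S(\Ph)]_{mn}+\eps),\\
 I_S(\Ph,\W,\Ht)&=D(\V_S(\Ph)\,|\,\W\Ht),\\
 C_S(\Ph,\W,\Ht)&=L_S(\Ph)+I_S(\Ph,\W,\Ht).
\end{align*}
These are the JD, NMF and TL-NMF objectives of~\cite{ZSF}. The TL-NMF
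solution set $\Omega^*$ consists of the minimizers of $C_S$. The JD+NMF
solution set $\Omega^\bullet$ consists of the triples in which $\Ph$
minimizes $L_S$ and $(\W,\Ht)$ minimizes $C_S(\Ph,\cdot,\cdot)$, or
equivalently $I_S(\Ph,\cdot,\cdot)$.

\section{Relationship between the Two Problems}\label{sec:results}

\subsection{Existence of Solutions}

The quantities compared below are extrema over the solution sets. The
first theorem ensures that they are attained.

\begin{thm}\label{thm:exist}
Both $\Omega^*$ and $\Omega^\bullet$ are compact and nonempty.
\end{thm}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\subsection{When do the Solution Sets Meet?}

Let $\underline\lambda^*$ and $\bar\lambda^*$ be the least and greatest
values of $I_S$ on $\Omega^*$, and let $\underline\lambda^\bullet$ and
$\bar\lambda^\bullet$ be those on $\Omega^\bullet$. Following~\cite{ZSF},
we call $\underline\lambda^\bullet-\bar\lambda^*$ the inner gap and
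$\bar\lambda^\bullet-\underline\lambda^*$ the outer gap.

\begin{thm}\label{thm:gaps}
We have
\begin{equation}\label{eq:chain}
 0\le\underline\lambda^*\le\bar\lambda^*
 \le\underline\lambda^\bullet\le\bar\lambda^\bullet<\infty .
\end{equation}
The sets $\Omega^*$ and $\Omega^\bullet$ intersect if and only if the
inner gap is zero. They coincide if and only if the outer gap is zero.
\end{thm}
\begin{proof}
See Appendix~\ref{app:gaps}.
\end{proof}

\subsection{Asymptotic Analysis}

By~\eqref{eq:chain}, both gaps lie in $[0,\bar\lambda^\bullet]$. This
range is controlled by the estimation error
$Q_S(\Ph)=D(\V_S(\Ph)\,|\,\V(\Ph))$, as in~\cite[Proposition~2]{ZSF}.

\begin{prop}\label{prop:Q}
If~\eqref{eq:model} holds and $K\ge\bar K$, then
$\bar\lambda^\bullet\le\max_{\Ph\in\OM}Q_S(\Ph)$ for every $S$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:Q}.
\end{proof}

For $K\ge\bar K$, the next two theorems therefore apply to both gaps. Put
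\[
 \Delta_S=\max_{m,n}\max_{\Ph\in\OM}
 \big|[\V_S(\Ph)-\V(\Ph)]_{mn}\big| .
\]

\begin{thm}\label{thm:conv}
Under~\eqref{eq:model}, for every $S$,
\begin{equation}\label{eq:det}
 \max_{\Ph\in\OM}Q_S(\Ph)\le MN\Delta_S^2/\eps^2 .
\end{equation}
Both sides tend to zero almost surely as $S\to\infty$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

Theorem~3 of~\cite{ZSF} assumes that $\Delta_S\to0$ in probability and
concludes the same for $\max_\Ph Q_S(\Ph)$. The first assertion of
Theorem~4 of~\cite{ZSF} is that this assumption holds under the GCM.
Theorem~\ref{thm:conv} contains both statements. There remains the
explicit Gaussian bound, which is independent of $\eps$ and of the
covariances.

\begin{thm}\label{thm:rate}
Assume the GCM, and let $t>0$ and $S$ satisfy
$h_S:=3(\sqrt M+t)/\sqrt S<1$. Then
\[
 \Pr\left(\max_{\Ph\in\OM}Q_S(\Ph)<\frac{MNh_S^2}{1-h_S}\right)
 \ge\big(1-e^{-9t^2/5}\big)^N .
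\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:asym}.
\end{proof}

\begin{rmq}
The probability stated in~\cite{ZSF} for this event is
$(1-2e^{-t^2/2})^N$. Ours is larger whenever $1-2e^{-t^2/2}\ge0$. This
restriction is implicit in~\cite{ZSF} and cannot be dropped: for even $N$
and fixed $S>9M$, that expression tends to one as $t\downarrow0$, whereas
the threshold stays bounded and $Q_S(\bPh)$ is an unbounded random
variable.
\end{rmq}

\begin{rmq}\label{rmq:fourth}
The order $1/S$ needs only finite fourth moments. By~\eqref{eq:quad},
$\Delta_S^2$ is at most the sum of the squared entries of all the
matrices $\Sg_{n,S}-\Sg_n$. Adding their variances gives
$\E\Delta_S^2\le S^{-1}\sum_n\E\|\y_n\|^4$. Hence~\eqref{eq:det} yields
$\E\max_\Ph Q_S(\Ph)=O(1/S)$.
\end{rmq}

\section{Discussion and Concluding Remarks}\label{sec:conc}

The proof is simpler than that of~\cite{ZSF} in three places. For
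Theorem~\ref{thm:exist}, we establish compactness of sublevel sets in all
three variables at once. This removes the continuity analysis of the
optimal NMF value as a function of $\Ph$~\cite[Lemma~4]{ZSF}. For
Theorem~\ref{thm:conv}, we sum~\eqref{eq:crude} directly, which removes
the passage between absolute and relative
errors~\cite[Lemmas~5 and~6]{ZSF}. For Theorem~\ref{thm:rate}, the three
short steps of Lemma~\ref{lem:test} replace Gaussian comparison,
concentration of measure, and the conversion from singular values to
covariance errors.

Other steps come from earlier work. The proof of
Theorem~\ref{thm:gaps} condenses the comparisons made in~\cite{ZSF} into
one identity. The factorization behind Proposition~\ref{prop:Q} is
from~\cite{ZSF20,ZSF}. Inequality~\eqref{eq:crude} and the whitening of
the data are also used in~\cite{ZSF}. Obtaining nonnegative
factorizations from $\ell_1$-normalization and compact sublevel sets is a
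known method; see~\cite{LC}.

Like~\cite{ZSF}, we bound the gaps through $\bar\lambda^\bullet$. We do
not address the faster $O(1/S^2)$ decay observed numerically there, nor
the case $K<\bar K$.

\appendices

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Since $\OM$ is compact, there is a $c$ with
$[\V_S(\Ph)]_{mn}+\eps\le c$ for all $\Ph,m,n$. From $f\ge0$ and
$f(x)\ge-1-\log x$ we get, for each $(m,n)$,
\[
 I_S(\Ph,\W,\Ht)\ge\log([\W\Ht]_{mn}+\eps)-\log c-1 .
\]
Thus $\W\Ht$ is bounded on each sublevel set of $I_S$. So is $\Ht$, which
is nonnegative and has the same column sums as $\W\Ht$. The sublevel sets
of $I_S$ in $\OM\times F_K$ are therefore compact. So are those of $C_S$,
because $L_S$ is bounded. Hence $\Omega^*$ is nonempty and compact.
Likewise $L_S$ and each $I_S(\Ph,\cdot,\cdot)$ attain their minima, so
$\Omega^\bullet$ is nonempty.

The set $\Omega^\bullet$ is defined by the closed conditions
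\[
 L_S(\Ph)\le L_S(\Ph'),\quad I_S(\Ph,\W,\Ht)\le I_S(\Ph,\W',\Ht'),
\]
where $(\Ph',\W',\Ht')$ ranges over $\OM\times F_K$. Taking
$\Ht'=\mathbf 0$ places it inside the compact set
$\{I_S\le\max_\Ph D(\V_S(\Ph)\,|\,\mathbf 0)\}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gaps}}\label{app:gaps}

View $L_S$ as a function of the whole triple. For $\omega^*\in\Omega^*$
and $\omega^\bullet\in\Omega^\bullet$,
\begin{multline*}
 I_S(\omega^\bullet)-I_S(\omega^*)
 =[C_S(\omega^\bullet)-C_S(\omega^*)]\\
 +[L_S(\omega^*)-L_S(\omega^\bullet)] .
\end{multline*}
Both brackets are nonnegative, which with $I_S\ge0$ and
Theorem~\ref{thm:exist} gives~\eqref{eq:chain}. If the left side is zero,
so is each bracket. Then $\omega^\bullet$ minimizes $C_S$ and $\omega^*$
minimizes $L_S$. The factors of $\omega^*$ are already optimal for its
transform, so both points belong to both sets. A zero inner gap makes
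this happen for some pair, and a zero outer gap for every pair.

Conversely, a common point $\omega$ gives
$\underline\lambda^\bullet\le I_S(\omega)\le\bar\lambda^*$, so the inner
gap is zero. If the sets coincide, then
$\bar\lambda^\bullet=\bar\lambda^*\le\underline\lambda^\bullet
=\underline\lambda^*$, so the outer gap is zero.\hfill$\square$

\section{Proof of Proposition~\ref{prop:Q}}\label{app:Q}

By~\eqref{eq:model} and~\eqref{eq:quad},
$\V(\Ph)=(|\Ph\bPh^\T|^{\circ2}\bar\W)\,\bar\Ht$. This is a sum of at
most $\bar K\le K$ nonzero outer products of nonnegative vectors. Rescale
each so that its column vector sums to one, and complete to $K$ terms
using uniform columns and zero rows. This writes $\V(\Ph)=\W'\Ht'$ with
$(\W',\Ht')\in F_K$. Every $(\Ph,\W,\Ht)\in\Omega^\bullet$ then satisfies
$I_S(\Ph,\W,\Ht)\le I_S(\Ph,\W',\Ht')=Q_S(\Ph)$.\hfill$\square$

\section{Proof of Theorems~\ref{thm:conv} and~\ref{thm:rate}}
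\label{app:asym}

\subsection{Preliminaries}

The following lemma is needed only for Theorem~\ref{thm:rate}.

\begin{lemm}\label{lem:test}
Let $\z_1,\dots,\z_S$ be independent standard Gaussian vectors in $\R^M$,
let $\Z=\frac1S\sum_s\z_s\z_s^\T-\Id$, and let $0<h<1$. The probability
$p$ that $\Z$ has an eigenvalue outside $[-h,1.4h]$ is at most
$6^Me^{-Sh^2/5}$.
\end{lemm}

\begin{proof}
Call a unit vector $\uu$ \emph{bad} if
$\uu^\T\Z\uu\notin(-0.9h,1.3h)$.

\emph{1) A fixed direction is rarely bad.}
For fixed $\uu$, the variable $X=1+\uu^\T\Z\uu$ is the average of $S$
independent squared standard Gaussians. Thus
$\E e^{\theta SX/2}=(1-\theta)^{-S/2}$ for $\theta<1$. Markov's inequality
with $\theta=1-1/x$ gives the usual Chernoff bound $e^{-Sf(x)/2}$, on
$\Pr(X\ge x)$ if $x>1$ and on $\Pr(X\le x)$ if $0<x<1$. Since $\kappa$
in~\eqref{eq:kappa} is decreasing,
\begin{align*}
 f(1-0.9h)&\ge0.81h^2/2>0.4h^2,\\
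 f(1+1.3h)&\ge f(2.3)\,h^2>0.4h^2,
\end{align*}
where $f(2.3)=0.467\ldots$ Hence $\uu$ is bad with probability at most
$2e^{-Sh^2/5}$.

\emph{2) An outlying eigenvalue makes many directions bad.}
Suppose that $\Z$ has an eigenvalue outside $[-h,1.4h]$. Let $\rho>h$ be
the least number such that $[-\rho,1.4\rho]$ contains the spectrum of
$\Z$. One endpoint $\mu$ of this interval is an eigenvalue; let $\vv$ be
a unit eigenvector for it. Take any $\x$ within distance $1$ of $5\vv$ or
of $-5\vv$, and put $\uu=\x/\|\x\|$. The distance from $5\vv$ to the line
$\R\uu$ is at most $1$, that is, $1-(\uu^\T\vv)^2\le1/25$. Expanding
$\uu$ in an orthonormal eigenbasis containing $\vv$ gives
\[
 |\uu^\T\Z\uu-\mu|\le2.4\rho\,\big(1-(\uu^\T\vv)^2\big)<0.1\rho .
\]
So $\uu^\T\Z\uu$ is below $-0.9\rho$ or above $1.3\rho$, and $\uu$ is
bad.

\emph{3) Averaging.}
Draw $\x$, independently of $\Z$, uniformly from the ball of radius $6$
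about the origin. The two unit balls of step~2 are disjoint and lie in
this ball, so they fill a fraction $2\cdot6^{-M}$ of it. Conditioning on
$\Z$ for the first inequality and on $\x$ for the second,
\[
 2\cdot6^{-M}p\le\Pr\big(\x/\|\x\|\text{ is bad}\big)\le2e^{-Sh^2/5}.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Each term of $Q_S(\Ph)$ has the form $f(a/b)$ with $a,b\ge\eps$ and
$|a-b|\le\Delta_S$, so~\eqref{eq:crude} gives~\eqref{eq:det}.
By~\eqref{eq:quad}, $\Delta_S\le\max_n\|\Sg_{n,S}-\Sg_n\|$. This tends to
zero almost surely by the strong law of large numbers, applied to the
finitely many integrable entries of the matrices
$\y_n\y_n^\T$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}

Write $h=h_S$. By~\eqref{eq:model}, each $\Sg_n$ is positive definite.
Under the GCM, the vectors $\Sg_n^{-1/2}\y_n^{(s)}$ are standard Gaussian
and independent over $(n,s)$. The matrices
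$\Z_n=\Sg_n^{-1/2}\Sg_{n,S}\Sg_n^{-1/2}-\Id$ are thus independent copies
of the matrix in Lemma~\ref{lem:test}. Since $Sh^2\ge9(M+t^2)$ and
$\log6<9/5$, we have $6^Me^{-Sh^2/5}\le e^{-9t^2/5}$. With probability at
least $(1-e^{-9t^2/5})^N$, all the $\Z_n$ therefore have their spectra in
$[-h,1.4h]$.

On this event, take any $\Ph\in\OM$ and any $(m,n)$. Put
$\mathbf a=\Sg_n^{1/2}\bm\phi$, where $\bm\phi^\T$ is the $m$-th row of
$\Ph$. By~\eqref{eq:quad}, the $(m,n)$ term of $Q_S(\Ph)$ is $f(1+r)$
with
\[
 r=\frac{\mathbf a^\T\Z_n\mathbf a}{\|\mathbf a\|^2+\eps}\in[-h,1.4h].
\]
By~\eqref{eq:kappa},
\[
 f(1+r)\le(1.4h)^2\kappa(-h)\le0.98\,\frac{h^2}{1-h}.
\]
Summing the $MN$ terms and maximizing over $\Ph$ gives the strict
inequality claimed.\hfill$\square$

\end{document}
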